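# Random Hashing Competes With Every Locally Private Protocol That Knows the Distribution up to Relabeling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of a discrete distribution $p$ under $\varepsilon$-local differential privacy with $b$-bit messages. The benchmark is an oracle that knows $p$ up to a relabeling of the symbols and designs for it the best fully interactive private protocol with $n$ clients and unlimited communication. We show that one fixed non-interactive encoder, Privatized Random Hashing (PRH), competes with this oracle on every $p$ using $O(n\max\{1,e^\varepsilon/2^b\})$ clients. With a decoder that knows nothing about $p$, its mean squared error is at most the oracle's plus a term independent of the alphabet size. For $\varepsilon\le1$ this term is $O((n\varepsilon^2)^{-3/4})$, which is optimal. In total variation, its error is within a constant factor of the oracle's, plus a term independent of the alphabet size. For sufficiently small $\varepsilon$ and sequentially interactive oracles, $(1+\eta)n$ one-bit messages suffice to match the oracle's mean squared error within a factor $1+\eta$, up to explicit additive terms.**

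## I. Introduction

A system that collects private statistics from many devices has to fix its encoder before it sees any data. Under local differential privacy (LDP), the usual guide for this choice is minimax risk over a class of distributions. Ahn, Chen, and Özgür [1] analyzed a particularly simple encoder, Privatized Random Hashing (PRH), which hashes the sample and then applies randomized response. They proved that it is order-optimal over all distributions. For sparse distributions at high privacy, they proved that it is optimal up to logarithmic factors.

Sparsity is only one kind of structure. Word frequencies follow power laws, and other data are nearly uniform or have several scales. A designer who knew the structure could tailor the encoder to it, and could use interaction to concentrate on the symbols that remain uncertain. How much would that designer gain over PRH?

This paper answers the question for each distribution separately. We tell the designer the entire multiset of probabilities and hide only which symbol carries which. Up to small additive errors, this knowledge and all interaction together save only a constant factor in the number of clients when $2^b\succeq e^\varepsilon$. For squared error and sequential protocols, the factor tends to one as $\varepsilon\to0$.

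### A. Notation and Setup

Clients hold independent samples $X_i$ from a distribution $p\in\Delta_d$ on $[d]$. A *scheme* consists of a protocol and an estimator $\hat p\in\mathbb R^d$. The protocol may use public coins. It may also be *fully interactive*: the next speaker can depend on the history, and a client can speak many times.

Given the coins, we assume finitely many possible transcripts $\tau$. The probability of $\tau$ factors as $\prod_i q_i(\tau\mid X_i)$. The protocol is $\varepsilon$-LDP if $q_i(\tau\mid x)\le e^\varepsilon q_i(\tau\mid x')$ for all $i,x,x'$ and every $\tau$ that can occur. It is *sequential* if each client speaks once, in order.

Let $\pi$ be a uniformly random permutation of $[d]$, and let $p^\pi$ give mass $p_j$ to the label $\pi(j)$. The *oracle risk* is

$$\mathrm{opt}_q(p)\triangleq\inf\ \mathbb E\|\hat p-p^\pi\|_q^q,\qquad q\in\{1,2\}.$$

Here the samples come from $p^\pi$, and the infimum is over all $\varepsilon$-LDP schemes with $n$ clients. These schemes may depend on $p$ and have no communication limit. Their estimates can be taken in $[0,1]^d$. Restricting to sequential schemes defines $\mathrm{opt}_2^{\rm seq}(p)$.

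For $b\ge1$ and $\varepsilon>0$, set

$$\sigma\triangleq\frac1{(e^{\varepsilon/2}-1)\sqrt n},\qquad K\triangleq2^{\min\{b,\lceil\varepsilon\log_2e\rceil\}},\qquad D\triangleq1+\frac{e^\varepsilon}{K-1}\asymp\max\Big\{1,\frac{e^\varepsilon}{2^b}\Big\}.$$

The parameter $\sigma$ is the privacy noise level per symbol, and **we assume $\sigma\le1$ throughout**. The letter $C$ and the relations $\preceq,\succeq,\asymp$ involve only universal constants.

### B. Related Works

Minimax rates are known for the full simplex [2]–[4] and for sparse distributions at high privacy [1], [5]. Exact worst-case optimality is studied in [6]. The PRH encoder is also known as local hashing [7]. Local minimax theories were developed for privacy in [8] and for communication in [9]. They concern shrinking neighborhoods of a labeled distribution, whereas our benchmark includes the cost of finding the symbols. Post-processing of private frequency estimates, including the use of priors, is studied in [10], [11]. For general tasks, full interaction can save exponentially many clients [12].

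Without privacy, competition with an oracle that knows $p$ up to relabeling was developed by Orlitsky and Suresh [13] and by Valiant and Valiant [14], and sharpened in [15]. There the oracle and the learner observe the same data. Our oracle also chooses what is observed. We know of no earlier guarantee against such an oracle.

Several ingredients are borrowed. Lemma 1 is related to the decompositions of private channels in [16], [17]. The passage from binary tests to monotone estimators is the argument of Karlin and Rubin [18] and Lehmann [19]. Regressing one replicate on another is an established empirical Bayes device [20], and our isotonic analysis follows [21], [22]. Section IV uses the privacy blanket [23], a Gaussian mixture bound in the style of [24], and a spectral mean-field argument in the spirit of [25].

### C. Overview of Results

Let $S_j$ be the number of PRH messages that match symbol $j$, plus an independent uniform $[0,1]$ variable that breaks ties. A *loss* is a function $\ell(a,z)$ on $[0,1]^2$ that is continuous in $z$, vanishes at $z=a$, and does not decrease as $z$ moves away from $a$.

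**Theorem 1** (Universality of the encoder)**.** *Run PRH with $n_1\ge C_0Dn$ clients, where $C_0$ is a universal constant. For every $p\in\Delta_d$ and every fully interactive $\varepsilon$-LDP scheme with $n$ clients and $\hat p\in[0,1]^d$, there is a nondecreasing function $f$ such that, for every $j$ and every loss $\ell$,*

$$\mathbb E\,\ell(p_j,f(S_j))\le\mathbb E\,\ell(p_j,\hat p_{\pi(j)})+\ell(p_j,0)\,e^{-n\max\{p_j,\,e^{-\varepsilon}\}}.$$

*On the left the samples come from $p$, and on the right from $p^\pi$.*

The function $f$ depends on $p$. The next result removes that dependence.

**Theorem 2** (Instance optimality)**.** *For all $d,b,\varepsilon$, PRH with $O(Dn)$ clients has decoders $\hat p$ and $\check p$, not depending on $p$, such that for every $p\in\Delta_d$,*

$$\mathbb E\|\hat p-p\|_2^2\le\mathrm{opt}_2(p)+C\big(\sigma^{3/2}+1/n\big),\tag{1}$$

$$\mathbb E\|\check p-p\|_1\le12\,\mathrm{opt}_1(p)+C\big(\sigma^{1/4}+(e^\varepsilon/n)^{1/4}\big).\tag{2}$$

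If a class of distributions is closed under relabeling, its minimax risk is at least $\mathrm{opt}_q(p)$ for each member $p$. Theorem 2 therefore also holds with the minimax risk in place of $\mathrm{opt}_q$, for all such classes at once. Examples include sparse distributions, power laws and distributions of bounded entropy, with their parameters unknown.

**Theorem 3** (Factor one at high privacy)**.** *For every $\eta\in(0,1)$ there are $\varepsilon_0>0$ and $C_\eta$ with the following property. If $\varepsilon\le\varepsilon_0$, then one-bit PRH with at most $(1+\eta)n$ clients has a decoder, not depending on $p$, such that for every $d$ and every $p\in\Delta_d$ with support size $s$,*

$$\mathbb E\|\hat p-p\|_2^2\le(1+\eta)\,\mathrm{opt}_2^{\rm seq}(p)+\eta\min\{s\sigma^2,\sigma\}+C_\eta\sigma^{3/2}.$$

To see the scale of these terms, suppose $p$ has $\Omega(s)$ disjoint pairs of symbols whose masses differ by between $\sigma/8$ and $\sigma/4$. Corollary 1 below gives $\mathrm{opt}_2(p)=\Omega(s\sigma^2)$. If also $s\gg\sigma^{-1/2}$, Theorem 3 is a purely multiplicative $1+O(\eta)$ guarantee.

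Finally, the term $\sigma^{3/2}$ and the factor $D$ are necessary.

**Proposition 1.** *(i) For every $A\ge1$ there is $c_A>0$ such that, if $\varepsilon\le1$ and $\sigma\le c_A$, the following holds for some $d$. Every $\varepsilon$-LDP scheme with at most $An$ clients has mean squared error at least $A\,\mathrm{opt}_2(p)+c_A\sigma^{3/2}$ at some $p\in\Delta_d$.*

*(ii) Fix $b$ and $\varepsilon\ge1$. If non-interactive $b$-bit schemes with $\lceil\lambda n\rceil$ clients satisfy (1) for all $n,d,p$, then $\lambda\succeq e^\varepsilon/2^b$.*

## II. Universality of Privatized Random Hashing

### A. Algorithm Description

Client $i$ has an independent, fully random public hash function $h_i:[d]\to[K]$. It sends $Y_i=h_i(X_i)$ with probability $e^\varepsilon/(e^\varepsilon+K-1)$, and otherwise sends a uniformly random other value. The message *matches* $j$ if $Y_i=h_i(j)$.

Put $\kappa\triangleq1/(e^\varepsilon-1)$. By [1, Lemma 1], the messages match $j$ independently, each with probability

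$$\gamma p_j+\frac1K=\gamma(p_j+D\kappa),\qquad\gamma\triangleq\Big(1-\frac1K\Big)\frac{e^\varepsilon-1}{e^\varepsilon+K-1}\ge\frac{1-e^{-\varepsilon}}6.\tag{3}$$

Subtracting $1/K$ from the fraction of matches and dividing by $\gamma$ gives an unbiased estimate of $p_j$.

### B. Exchanging Two Symbols

We first reduce an arbitrary protocol, on two nearby inputs, to independent coin flips.

**Lemma 1.** *Let $p$ and $p'=p+\delta(e_j-e_k)$ be distributions with $\delta>0$ and midpoint $\bar p$. Put*

$$x=2\min\{\bar p_j,\bar p_k\},\qquad w=(1-e^{-\varepsilon})(\kappa+x),\qquad\rho=\delta\tanh(\varepsilon/2)/w.$$

*Let $Z_1,\dots,Z_n$ be independent, each equal to $0$ with probability $1-w$ and otherwise a random sign. For any $\varepsilon$-LDP protocol, a single randomized map of $Z^n$ produces the transcript under $p'$ when the signs have mean $\rho$, and under $p$ when they have mean $-\rho$. The two transcript laws are within $2\delta/\sigma$ in total variation.*

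*Proof.* Fix the public coins. Call a signed measure on $[d]$ *admissible* if its total mass is one and its negative part has mass at most $\kappa$. Since $1+\kappa=\kappa e^\varepsilon$, privacy gives $\sum_y\mu(y)q_i(\tau\mid y)\ge0$ for admissible $\mu$. Hence, for admissible $\mu^1,\dots,\mu^n$, the function

$$\tau\mapsto\prod_i\sum_y\mu^i(y)q_i(\tau\mid y)$$

is nonnegative. It sums to one by multilinearity, so it is a probability law.

We have $\delta\le x\le w\le1$ and $\rho<1$. Define

$$\mu_+=(1+\kappa)e_j-\kappa e_k,\quad\mu_-=(1+\kappa)e_k-\kappa e_j,\quad\mu_0=\frac{\bar p-\frac w2(e_j+e_k)}{1-w},$$

where $\mu_0$ is not needed if $w=1$. The negative mass of $\mu_0$ is at most $(w-x)/(1-w)=\kappa$, so all three are admissible. Use $\mu^i=\mu_{Z_i}$. Because $1+2\kappa=\coth(\varepsilon/2)$, the mean of $\mu_{Z_i}$ is $\bar p\pm\frac\delta2(e_j-e_k)$. This proves the first claim.

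The two laws of $Z_i$ have Hellinger affinity at least $1-w\rho^2$. Since $w\ge e^{-\varepsilon}$, the squared total variation distance is at most $2nw\rho^2\le2n\delta^2e^\varepsilon\tanh^2(\varepsilon/2)\le4\delta^2/\sigma^2$. □

**Corollary 1.** *If $|p_j-p_k|=\delta\le\sigma/4$, then the labels $\pi(j)$ and $\pi(k)$ together contribute at least $\delta/2$ to the $\ell_1$ risk, and $\delta^2/4$ to the squared risk, of every oracle scheme.*

*Proof.* Pair $\pi$ with $\pi\circ(j\,k)$. The two transcript laws overlap in mass at least $1/2$, and the mass of the label $\pi(j)$ differs between them by $\delta$. □

Next we manufacture the variables $Z_i$ from the matches of a single symbol.

**Lemma 2.** *Let $p_j=a<a'=p_k$, and let $p'$ exchange these two masses. Suppose a test of the transcript accepts with probability $\beta$ under $p$ and $\beta'$ under $p'$. If $n_1\ge C_0Dn$, there is a test of $n_1$ match indicators that accepts with probability at most $\beta$ for a symbol of mass $a$, and at least $\beta'-e^{-n\max\{a',e^{-\varepsilon}\}}$ for a symbol of mass $a'$.*

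*Proof.* Apply Lemma 1 with $\delta=a'-a$ and $x=a+a'$. Discard each match with probability $1/2$. The success probabilities become $t=\gamma(a+D\kappa)/2$ and $t'=\gamma(a'+D\kappa)/2$, both at most $1/2$.

Drive a random walk with these trials. It moves up on a success. On a failure, it moves down with probability $\sqrt{tt'/((1-t)(1-t'))}$ and otherwise stays put. The odds of up against down are $e^{\lambda}$ under $a'$ and $e^{-\lambda}$ under $a$, where

$$e^{2\lambda}=\frac{t'(1-t)}{t(1-t')}\ge1+y,\qquad y\triangleq\frac{\delta}{a+D\kappa}.$$

Let $F=(a+D\kappa)/(a+\kappa/2)\in[1,2D]$ and $L=\lceil2F\rceil\le3F$. Since $\rho\le\delta/(\kappa+a+a')$,

$$\log\frac{1+\rho}{1-\rho}\le\log(1+Fy)\le F\log(1+y)\le L\lambda.$$

A walk started at zero exits $(-L,L)$ upward with odds $e^{\pm L\lambda}$. Flipping its exit sign with a suitable probability therefore gives a sign of mean exactly $\pm\rho$.

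Under $a'$, the walk has drift $t'(1-e^{-\lambda})\ge t'y/(2(1+y))$. Its squared distance from $-L$ has drift at least $t'$. From any starting point, the mean exit time is thus at most

$$\bar t\triangleq\frac1{t'}\min\Big\{4L^2,\ \frac{4L(1+y)}y\Big\}.$$

By (3), $w/t'\le12(2/F+y)/(1+y)$. It follows that $w\bar t\le12(8L^2/F+4L)\le2016D$. By the Markov property, the exit time $\mathsf t$ satisfies $\mathbb E\mathsf t^r\le r!\,\bar t^{\,r}$ for all integers $r\ge1$, so $\mathbb Ee^{\mathsf t/(2\bar t)}\le2$.

Generate each $Z_i$ by running a fresh walk with probability $w$, and setting $Z_i=0$ otherwise. Under $a'$, the probability of needing more than $n_1$ trials is at most $(1+w)^ne^{-n_1/(2\bar t)}$. With $C_0=8064$ this is at most $e^{-nw}$.

Reject if the trials run out. Otherwise generate the transcript by Lemma 1 and apply the given test. Since $w\ge\max\{a',e^{-\varepsilon}\}$, this test has the stated properties. □

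### C. Proof of Theorem 1

Define

$$\beta_j(u)\triangleq\Pr(\hat p_{\pi(j)}>u).\tag{4}$$

Suppose $p_j<p_k$. Given $\pi$, apply Lemma 2 to the test $\{\hat p_{\pi(j)}>u\}$ and the inputs $p^\pi$ and $p^{\pi\circ(j\,k)}$, and then average over $\pi$. This gives a test of match indicators with level at most $\beta_j(u)$ at $p_j$ and power at least $\beta_k(u)-\zeta_k$ at $p_k$, where $\zeta_k=e^{-n\max\{p_k,e^{-\varepsilon}\}}$.

Let $\theta(u)$ be the smallest $\theta\ge0$ such that $\Pr(S_j>\theta)\le\beta_j(u)$ for every $j$ with $p_j\le u$. The constraints tighten as $u$ grows, so $\theta(u)$ is nondecreasing. If $\theta(u)>0$, some constraint holds with equality. Thresholding the randomized count is a most powerful test, so the Neyman–Pearson lemma gives

$$\Pr(S_k>\theta(u))\ge\beta_k(u)-\zeta_k\qquad\text{whenever }p_k>u.$$

This also holds if $\theta(u)=0$.

Set $f(S)=\int_0^1\mathbf 1\{S>\theta(u)\}\,du$. The value $\ell(p_j,z)$ is the mass of the interval between $p_j$ and $z$ under a nonatomic measure $\nu_j$. Therefore

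$$\mathbb E\,\ell(p_j,f(S_j))\le\int_{p_j}^1\beta_j(u)\,d\nu_j(u)+\int_0^{p_j}\big(1-\beta_j(u)+\zeta_j\big)\,d\nu_j(u).$$

The right side equals $\mathbb E\,\ell(p_j,\hat p_{\pi(j)})+\ell(p_j,0)\zeta_j$. □

## III. Estimating Distributions of Unknown Shape

As in [1], all clients report simultaneously and the server decodes in two stages. Write $\mathrm{iso}(\cdot)$ for Euclidean projection onto nonincreasing sequences.

1) **Ranking:** Sort the symbols in decreasing order of $S_j$, computed from the first $n_1$ messages.
2) **Calibration:** From the other $n_2$ messages, form the unbiased estimates $\tilde p$ of the top $M$ symbols, in rank order. Compute $\hat u=\mathrm{iso}(\tilde p)$.

The estimator $\hat p$ uses $M=\min\{d,\lceil\sigma^{-3/2}\rceil\}$. It equals $\hat u$ on the top $M$ symbols and zero elsewhere. The estimator $\check p$ uses $M=\min\{d,\lceil16/\sigma\rceil\}$ and divides $1-\sum_r\hat u_r$ equally among the remaining symbols, if there are any.

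Condition on the ranking, index $p$ by rank, and let $u^*=\mathrm{iso}(p_{\le M})$.

**Lemma 3.** *For either choice of $M$, both $\mathbb E\|\hat u-p_{\le M}\|_2^2-\|u^*-p_{\le M}\|_2^2$ and $\mathbb E\|\hat u-u^*\|_2^2$ are at most $C(1+Dn/n_2)(\sigma^{3/2}+1/n)$.*

*Proof.* The projection inequality bounds the second quantity by the first.

Round $u^*$ down to the grid $\{\sigma^{3/2}l^2:l=0,1,\dots\}$. Call the result $u$ and its nonempty level sets $I_l$. The residual $p_{\le M}-u^*$ sums to zero on each level set of $u^*$, and $\sum_ru_r^*\le1$. Hence

$$\|u-p_{\le M}\|_2^2-\|u^*-p_{\le M}\|_2^2=\|u-u^*\|_2^2\le4\sigma^{3/2}.$$

Write $\tilde p-p_{\le M}=\xi'+\xi''$, where

$$\xi'_j=\frac1{\gamma n_2}\sum_{i:X_i\ne j}\Big(\mathbf 1\{h_i(j)=Y_i\}-\frac1K\Big).$$

Given all pairs $(X_i,Y_i)$, the $\xi'_j$ are independent and centered. Their variances are at most $v_0\triangleq1/(K\gamma^2n_2)\le6\sigma^2Dn/n_2$. The remainder is centered and satisfies $\mathbb E\|\xi''\|_2^2\le1/(\gamma^2n_2)\le72(1+n\sigma^2)/n_2$.

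The vector $\hat u-u$ is nonincreasing on each $I_l$. The projection inequality therefore gives

$$\begin{aligned}\|\hat u-p_{\le M}\|_2^2-\|u-p_{\le M}\|_2^2&\le2\langle\xi'+\xi'',\hat u-u\rangle-\|\hat u-u\|_2^2\\&\le2\sum_l\|\mathrm{iso}(\xi'_{I_l})\|_2^2+2\|\xi''\|_2^2.\end{aligned}$$

By the max–min formula, entry $i$ of $\mathrm{iso}(\xi'_I)$ is at most the largest average over a prefix of length at least $i$. It is at least the smallest average over a suffix of length at least $|I|-i+1$. Doob's inequality on dyadic ranges of lengths bounds its second moment by $16v_0/i+16v_0/(|I|-i+1)$. Thus $\mathbb E\|\mathrm{iso}(\xi'_I)\|_2^2\le32v_0\log(e|I|)$.

Put $R=\sigma^{-1/2}$, so that $\sum_ll^2|I_l|\le R^3$. Apply $\log(em)\le\vartheta m+\log(1/\vartheta)$ with $\vartheta=\min\{1,(l/R)^2\}$ to obtain

$$\sum_{l\ge1}\log(e|I_l|)\le R+2\sum_{1\le l\le R}\log(R/l)\le3R.$$

The set $I_0$ contributes at most $\log(eM)\preceq R$. Combining these bounds proves the lemma. □

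### A. Proof of Theorem 2

*a) Squared error:* Set to zero the entries of $\mathrm{iso}(p)$ below $\sigma^{3/2}$. The result is supported on the top $M$ ranks. By the orthogonality used above, its squared distance from $p$ grows by at most $\sigma^{3/2}$. For any nondecreasing $f$, the values $f(S_j)$ are nonincreasing in rank. Lemma 3 now gives

$$\mathbb E\|\hat p-p\|_2^2\le\inf_{f\text{ nondecreasing}}\sum_j\mathbb E(f(S_j)-p_j)^2+C\Big(1+\frac{Dn}{n_2}\Big)\Big(\sigma^{3/2}+\frac1n\Big).\tag{5}$$

Take $n_1=n_2=\lceil C_0Dn\rceil$. Theorem 1 and the bound $\sum_jp_j^2e^{-np_j}\le1/n$ prove (1).

*b) Absolute error:* Let $u$ be a best nonnegative, nonincreasing $\ell_1$ approximation to the ranked $p$, and put $\Delta=\|u-p\|_1\le1$. Theorem 1 gives $\mathbb E\Delta\le\mathrm{opt}_1(p)+e^{-n/e^\varepsilon}$.

The map $\mathrm{iso}$ preserves coordinatewise order and sums, so it contracts $\ell_1$ distances. Hence $\|u^*-p_{\le M}\|_1\le2\Delta$. By Lemma 3 and the Cauchy–Schwarz inequality,

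$$\mathbb E\|\hat u-p_{\le M}\|_1\le2\,\mathbb E\Delta+C\big(\sigma^{1/4}+(e^\varepsilon/n)^{1/4}\big).$$

Call a symbol *light* if $p_j\le\sigma/4$. Let $c$ be a median of the light masses, or zero if there are none. Pairing light symbols across $c$ and using Corollary 1 gives $\sum_{j\text{ light}}|p_j-c|\le2\,\mathrm{opt}_1(p)$. At ranks $r>M$ we have $u_r\le2/r\le\sigma/8$. A symbol there that is not light therefore satisfies $|p_r-c|\le2|p_r-u_r|$.

It follows that $\sum_{r>M}|p_r-c|\le2\,\mathrm{opt}_1(p)+2\Delta$. Replacing $c$ by the mean of these $p_r$ at most doubles the sum. Replacing that mean by its estimate adds at most $\|\hat u-p_{\le M}\|_1$. Adding the two parts proves (2). □

### B. Proof of Proposition 1

(i) Let $H\ge1$, and let $d$ be the largest even integer with $g\triangleq2/(d(d+1))\ge H\sigma$. Put $\delta=\sigma/(4\sqrt A)$. For $z\in\{\pm1\}^{d/2}$, define

$$p_{2i-1}=(2i-1)g+z_i\delta/2,\qquad p_{2i}=2ig-z_i\delta/2.$$

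By Lemma 1, flipping one $z_i$ changes the transcript law of at most $An$ clients by at most $1/2$ in total variation. Assouad's lemma gives a member of this family with risk $\succeq d\sigma^2/A$.

The masses of each member are $g/2$-separated. The oracle can run one-bit PRH and round each unbiased estimate to the nearest mass in its list. For $\varepsilon\le1$ these estimates are sub-Gaussian at scale $O(\sigma)$, so $\mathrm{opt}_2(p)\le Cd\sigma^2e^{-H^2/C}$. Choose $H$ large in terms of $A$, and note that $d\asymp(H\sigma)^{-1/2}$.

(ii) With $N$ clients and $2^b\le d\le\sqrt{N2^b}$, the $b$-bit minimax squared risk is $\succeq d/(N2^b)$ [26]. For $d\ge e^\varepsilon$, [1, Theorem 1] gives $\mathrm{opt}_2(p)\preceq d/(ne^\varepsilon)$. Take $N=\lceil\lambda n\rceil$ and $d=\lfloor\sqrt{N2^b}\rfloor$, and let $n\to\infty$. Both bounds have order $n^{-1/2}$, while the additive term in (1) has order $n^{-3/4}$. Comparing them proves the claim. □

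## IV. The High-Privacy Regime

Lemma 1 loses a constant because it lets the oracle concentrate on the two exchanged labels. To recover that constant we hide many labels at once. In this section the protocol is sequential and $\varepsilon\le1$. We fix its public coins, which does not increase the oracle risk for the best choice of coins.

Let $Q_t$ be the channel of client $t$ given the past. Put $\bar q=\sum_y\min_xQ_t(y\mid x)$ and $c_t(y)=\min_xQ_t(y\mid x)/\bar q$. We regard $c_t$ as the output law of a virtual symbol $0$.

Under $c_t$, the ratio $Q_t(\cdot\mid x)/c_t$ has mean one and lies in $[\bar q,\bar qe^\varepsilon]$. Any input distribution on $\{0,\dots,d\}$ has output law $R\ge\bar qc_t$. Therefore

$$\sum_y\frac{(Q_t(y\mid x)-c_t(y))^2}{R(y)}\le\frac{(1-\bar q)(\bar qe^\varepsilon-1)}{\bar q}\le\frac1{n\sigma^2},\qquad\frac{|Q_t(y\mid x)-c_t(y)|}{R(y)}\le e^\varepsilon-1.\tag{6}$$

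By the triangle inequality, two such inputs $p,p'$ have output laws satisfying

$$\chi^2(R'\|R)\le\frac1{n\sigma^2}\Big(\sum_{x\ge1}|p_x-p'_x|\Big)^2.\tag{7}$$

### A. Two Large Groups

Let $\Phi$ be the standard normal distribution function and $G_\delta(r)\triangleq\Phi(\Phi^{-1}(r)+\delta)$. This concave function is the optimal power at level $r$ for testing $N(0,1)$ against $N(\delta,1)$.

**Lemma 4.** *For all $L,\xi>0$ there are an even $m$ and an $n_0$ such that the following holds for $n\ge n_0$. Among $m$ given labels, let a uniformly random half have mass $a$ and the others mass $a+\delta\sigma$, where $0<\delta\le L$. Let all other masses be fixed. Apply a test of the transcript to each of the $m$ labels, and let $\beta,\beta'$ be the mean acceptance probabilities of the lighter and heavier halves. Then $\beta'\le G_\delta(\beta)+\xi$.*

*Proof.* Write the $m$ masses as their mean plus $\sigma\theta$, where $\theta\in\{\pm h\}^m$ is balanced and $h=\delta/2$. Let $R_t$ be the law of message $t$, given the past, when $\theta$ is replaced by zero. Define

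$$g_{t,j}=\sigma\,\frac{Q_t(Y_t\mid j)-c_t(Y_t)}{R_t(Y_t)}.$$

Since $\sum_j\theta_j=0$, message $t$ has density $1+\langle g_t,\theta\rangle$ with respect to $R_t$. Under $R_t$ the vector $g_t$ is centered. By (6), $\|g_t\|_\infty\le3/\sqrt n$, and its covariance $V_t$ has diagonal entries at most $1/n$. The matrix $V_t$ is determined by the past.

We will choose a small $\omega>0$, then $m$, then $n_0$. Constants in $O(\cdot)$ depend only on $L$. The terms $o(1)$ vanish as $n\to\infty$ with $\omega,m$ fixed, uniformly over protocols.

*a) Separating the heavily measured directions:* For $\lambda>0$, put $H_t=\sum_{i\le t}V_i$ and $A_t=\lambda(\lambda I+H_t)^{-1}$, and define

$$U=\sum_tA_tV_tA_t,\qquad W=\sum_t(I-A_t)V_t(I-A_t).$$

In the positive semidefinite order, $A_tV_tA_t\le\lambda(A_{t-1}-A_t)$. Hence $U\le\lambda(I-A_n)$, which is at most both $\lambda I$ and $H_n$. In particular, $U_{jj}\le1$. Also $\operatorname{tr}W\le\operatorname{tr}H_n\le m$.

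Let $\Pi$ project onto the eigenspaces of $H_n$ with eigenvalue above $\lambda$, and let $k_\lambda$ be its rank. Since $A_n\le A_t$,

$$\operatorname{tr}(A_nW)\le\sum_t\operatorname{tr}\big(V_tA_t(I-A_t)^2\big).$$

Sum over $\lambda\in\{2,4,\dots,2^J\}$ with $J=\lceil\omega^{-5}\rceil$. The scalar bound $\lambda x^2/(\lambda+x)^3\le\min\{\lambda/x,x/\lambda\}$ gives $\sum_\lambda\operatorname{tr}(A_nW)\le4m$. Moreover, $\sum_\lambda\lambda k_\lambda\le2m$. We can thus fix a nonrandom $\lambda$ with

$$\mathbb E\big[\operatorname{tr}(A_nW)+\lambda k_\lambda\big]\le6\omega^5m.\tag{8}$$

*b) Passing to a random block:* Let $B\subseteq[m]$ contain each label independently with probability $\alpha=\omega^2/\lambda$, independently of everything else. Put $\mu=\alpha m$. Choose $m$ so large that $\log(m+1)\le\omega^32^{-J}m\le\omega\mu$. A subscript $B$ denotes restriction to $B$, and $U^\circ$ denotes $U$ with its diagonal set to zero.

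We use [27, Theorem 1.5], with the cut norm replaced by the equivalent $\infty\to1$ norm. For a symmetric matrix $E$ with zero diagonal, it states that

$$\mathbb E\|E_B\|_{\infty\to1}\le C\Big(\alpha^2\|E\|_{\infty\to1}+\alpha^{3/2}\sum_j\|Ee_j\|_2\Big).$$

Here $\|U^\circ\|_{\infty\to1}\le\lambda m$ and $\|U^\circ e_j\|_2^2\le\lambda$. This gives the first of the bounds

$$\mathbb E\|U_B^\circ\|_{\infty\to1}=O(\omega\mu),\qquad\mathbb E\log\det(I+W_B/\omega)=O(\omega\mu).\tag{9}$$

For the second, use $W\le2\Pi W\Pi+2\Pi^\perp W\Pi^\perp$ and $\log(1+x)\le\sqrt x$ to get

$$\log\det(I+W_B/\omega)\le\sqrt{\tfrac2\omega k_\lambda\operatorname{tr}(\Pi W\Pi)_B}+\tfrac2\omega\operatorname{tr}(\Pi^\perp W\Pi^\perp)_B.$$

Restriction to $B$ multiplies expected traces by $\alpha$. By (8), $\mathbb Ek_\lambda\le6\omega^3\mu$. Since $\Pi^\perp\le2A_n$, (8) also bounds the second term, and (9) follows.

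*c) A comparison model:* Write $x=\theta_B$, and pad restricted vectors with zeros. After the transcript $T$ is generated, draw independently

$$z\sim N(x,\Sigma),\quad\Sigma=(\omega I+W_B)^{-1},\qquad y_j\sim N\big((1-U_{jj})x_j,\,1-U_{jj}\big)\quad(j\in B).$$

Call the resulting joint law $\mathbb P$.

Define a second law $\mathbb Q$ with the same distribution of $(B,\theta_{B^c})$. Under $\mathbb Q$, the vector $x$ is uniform on $\{\pm h\}^B$, and $z\sim N(0,I/\omega)$ is independent of it. Message $t$ has density $\exp(\langle g_t,\vartheta_t\rangle-\psi_t(\vartheta_t))$ with respect to $R_t$, where $\psi_t$ normalizes and

$$\vartheta_t=\theta_{B^c}+A_tx+(I-A_t)z.$$

The variables $y_j$ are drawn as before. Boundedness of $g_t$ gives $|\psi_t(\vartheta)-\frac12\vartheta^\top V_t\vartheta|\le C\|\vartheta\|_1^3n^{-3/2}$ for all $\vartheta$.

The divergence $\mathrm{KL}(\mathbb P\|\mathbb Q)$ has three contributions.

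- The law of $x$ contributes at most $\log\big(2^m/\binom m{m/2}\big)\le\log(m+1)$, by the chain rule.
- Under $\mathbb P$ we have $\vartheta_t=\theta+(I-A_t)(z-x)$, and $z-x$ is centered given $(B,\theta,T)$. Also, $g_t$ has mean $V_t\theta$ given $\theta$ and the past. A second-order expansion shows that the messages contribute $\frac12\mathbb E\operatorname{tr}(W_B\Sigma)+o(1)$.
- The Gaussian densities of $z$ contribute $\frac12\mathbb E[\omega\operatorname{tr}\Sigma-|B|+\omega\|x\|_2^2+\log\det(I+W_B/\omega)]$.

The two traces add up to $|B|$. By (9),

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=O(\omega\mu).\tag{10}$$

*d) The posterior is nearly a product:* Let $\mathcal O=(B,\theta_{B^c},T,z,y)$, and define

$$F=y+\Big[\sum_tA_t\big(g_t-V_t\theta_{B^c}-V_t(I-A_t)z\big)\Big]_B.$$

This is a function of $\mathcal O$. Since $x_j^2=h^2$, the logarithm of $\mathbb Q(x\mid\mathcal O)$ equals $\langle F,x\rangle-\frac12x^\top U_B^\circ x$, plus a constant, plus an error whose maximum over $x$ has $\mathbb P$-mean $o(1)$.

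Let $\nu$ be the product law on $\{\pm h\}^B$ proportional to $e^{\langle F,x\rangle}$. The chain rule, (9) and (10) give $\mathbb E\,\mathrm{KL}(\mathbb P(x\mid\mathcal O)\|\nu)=O(\omega\mu)$. Divergence from a product law is at least the sum of the marginal divergences. Pinsker's inequality then yields

$$\mathbb E\sum_{j\in B}\mathrm{TV}\big(\mathbb P(x_j\mid\mathcal O),\nu_j\big)=O(\sqrt\omega\,\mu).\tag{11}$$

*e) The coordinates of $F$ are nearly Gaussian:* Under $\mathbb P$, write $F=\tilde F+U_B^\circ x+[\Gamma(x-z)]_B$, where $\Gamma=\sum_tA_tV_t(I-A_t)$ and

$$\tilde F_j=y_j+U_{jj}x_j+\sum_t\big[A_t(g_t-V_t\theta)\big]_j.$$

For $\iota\in\{\pm1\}^B$, the Cauchy–Schwarz inequality gives $(\iota^\top\Gamma(x-z))^2\le(\iota^\top U_B\iota)\,(x-z)^\top W_B(x-z)$. We also have $\iota^\top U_B\iota\le|B|+\|U_B^\circ\|_{\infty\to1}$ and $\operatorname{tr}(W_B\Sigma)\le\log\det(I+W_B/\omega)$. By (9),

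$$\mathbb E\|F-\tilde F\|_1=O(\sqrt\omega\,\mu).\tag{12}$$

Given $\theta$, the sum in $\tilde F_j$ is a martingale with uniformly $o(1)$ increments and total conditional variance $U_{jj}+o(1)$. The noise in $y_j$ supplies the remaining variance $1-U_{jj}$. Split that noise into $n$ equal Gaussian increments. The martingale central limit theorem shows that $\tilde F_j-x_j$ converges in law to $N(0,1)$ given $\theta$, along any sequence of protocols.

*f) Conclusion:* For $c\ge0$, award $1$ for each accepted heavier label in $B$ and $-c$ for each accepted lighter label in $B$. The expected total is $\frac\mu2(\beta'-c\beta)$. Under $\nu_j$, the best expected award for label $j$ is $\Psi(F_j)$, where

$$\Psi(f)=\frac{(e^{hf}-ce^{-hf})_+}{e^{hf}+e^{-hf}}.$$

This function is bounded and $O(1+c)$-Lipschitz. Let $X$ be uniform on $\{\pm h\}$ and let $Z$ be an independent standard normal. By (11), (12) and the Neyman–Pearson lemma,

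$$\begin{aligned}\beta'-c\beta&\le2\,\mathbb E\Psi(X+Z)+O((1+c)\sqrt\omega)\\&=\max_r\{G_\delta(r)-cr\}+O((1+c)\sqrt\omega).\end{aligned}$$

Fix $r_1>0$ with $G_L(r_1)\le\xi/2$. Take $c$ to be the slope of $G_\delta$ at $\max\{\beta,r_1\}$, so that $c\le1/r_1$. Then $\beta'\le G_\delta(\beta)+\xi/2+O(\sqrt\omega/r_1)$. A sufficiently small $\omega$ completes the proof. □

### B. One Symbol Among Many

Very sparse distributions require false alarm probabilities too small for Lemma 4 to control. For these we use a strong converse for list decoding. With $\beta_j=\beta_j(u)$ as in (4), write $\beta_{\mathcal A}$ for the average of $\beta_j$ over $j\in\mathcal A$, and put $r_{\mathcal A}\triangleq\beta_{\mathcal A}+1/|\mathcal A|$.

**Lemma 5.** *For $\eta\in(0,1)$ there is $L_0$ such that the following holds when $e^\varepsilon\le1+\eta/2$. Let the masses indexed by $\mathcal A$ lie in $[a,a+\sigma]$, and let $p_j=a+\delta\sigma$ exceed all of them. If $\beta_j>\eta$, then*

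$$2\log(1/r_{\mathcal A})\le(1+\eta)^2\max\{\delta,L_0\}^2.$$

*Proof.* Let $a_1\le\dots\le a_k$ be the masses in $\mathcal A$. Condition on the labels of all symbols outside $\mathcal A\cup\{j\}$. List the remaining $k+1$ labels in random order, give mass $p_j$ to a uniformly random position $i$, and give $a_1,\dots,a_k$ to the other positions in order. This generates a uniform relabeling.

As a reference input, put masses $(a_1,\dots,a_k,a_k)$ on the list and mass $p_j-a_k$ on the virtual symbol. This input does not depend on $i$. On the real symbols, its $\ell_1$ distance from the true input is at most $\bar\delta\sigma$, where $\bar\delta=\max\{\delta,L_0\}+1$.

Each one-step likelihood ratio $x$ is at least $e^{-\varepsilon}$. Hence $x\log x-x+1\le e^\varepsilon(x-1)^2/2$, and also $x\log^2x\le(x-1)^2$. By (7), the log-likelihood increments under the true input have conditional mean at most $e^\varepsilon\bar\delta^2/(2n)$ and conditional variance at most $\bar\delta^2/n$. By Chebyshev's inequality, their sum exceeds $\Lambda=(1+\eta)\bar\delta^2/2$ with probability at most $16/(\eta\bar\delta)^2$. This is at most $\eta/3$ for large $L_0$.

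The number of listed labels with estimate above $u$ has mean at most $kr_{\mathcal A}$. It exceeds $3kr_{\mathcal A}/\eta$ with probability at most $\eta/3$. Outside these two events, change measure to the reference input, under which $i$ is independent of the transcript and the list. This gives

$$\eta<\beta_j\le2\eta/3+3e^\Lambda r_{\mathcal A}/\eta.$$

Thus $\log(1/r_{\mathcal A})\le\Lambda+\log(9/\eta^2)$, which implies the claim for large $L_0$. □

### C. Proof of Theorem 3

It suffices to treat $\eta\le1/10$ and to prove the theorem with $O(\eta)$ in place of $\eta$. Take $n_1=\lceil(1+\eta)^7n\rceil$ and $n_2=\lceil\eta n\rceil$. By (5), we only need one nondecreasing function of the first-stage count that competes with a given sequential scheme.

From now on, measure masses, estimates and thresholds in units of $\sigma$. We choose constants $L_1,\xi,m,\zeta,\varepsilon_0$ in that order. The assumption $\sigma\le1$ forces $n\to\infty$ as $\varepsilon_0\to0$.

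The first-stage unbiased estimate is $p_j+E_j$. Put $v=1/(2\gamma\sigma\sqrt{n_1})$. For small $\varepsilon_0$ we have $1/2\le v\le(1+\eta)^{-3}$. Hoeffding's inequality gives $\Pr(\pm E_j\ge t)\le e^{-t^2/(2v^2)}$ for $t\ge0$. By the Berry–Esseen theorem, the distribution function of $E_j/v$ is uniformly within $o(1)$ of $\Phi$ as $\varepsilon_0\to0$.

*a) Binning:* Choose $L_1\ge\max\{L_0,5/\eta\}$ and then $\xi$ so that

$$\varphi(t)\triangleq e^{-\eta^2\max\{t,L_1\}^2/8}+3\xi\,\mathbf 1\{t\le4L_1\}$$

satisfies $\varphi\le\eta$ and $\int_0^\infty2t\varphi(t)\,dt\le\eta$. Put $r_0=e^{-2L_1^2}$, and take $m$ from Lemma 4 with $L=4L_1+1$.

Round the masses down to multiples of $\zeta\le\eta^2$, obtaining $p^\circ$. A *bin* $\mathcal A$ is the set of indices with a common rounded value $a_{\mathcal A}$. It is *large* if $|\mathcal A|\ge\max\{m,1/(\eta r_0)\}$, and *small* otherwise. The total mass is $1/\sigma$, so there are at most $C_\eta\sigma^{-1/2}$ nonempty bins.

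For small $\zeta$, any two large bins with $0<\delta=a_{\mathcal A'}-a_{\mathcal A}\le4L_1$ satisfy

$$\beta_{\mathcal A'}\le G_\delta(\beta_{\mathcal A})+2\xi.\tag{13}$$

To see this, choose $m/2$ random indices from each bin and condition on the labels of all other indices. Replace the masses in each chosen group by their mean. By (7), this changes the transcript law by at most $m\zeta$ in total variation. Apply Lemma 4, then use the uniform continuity of $G$ and its concavity in $r$.

*b) The rule:* Fix $u\in[0,1/\sigma]$. For each large bin with $a_{\mathcal A}\le u$ and $r_{\mathcal A}<1$, define

$$\theta_{\mathcal A}=\begin{cases}a_{\mathcal A}-v\,\Phi^{-1}(r_{\mathcal A})&\text{if }r_{\mathcal A}\ge r_0,\\ a_{\mathcal A}+\zeta+v(1+\eta)\sqrt{2\log(1/r_{\mathcal A})}&\text{if }r_{\mathcal A}<r_0.\end{cases}$$

Let $\theta(u)$ be the maximum of these numbers and $u-L_1$. Define the nondecreasing function $f(y)=\int_0^{1/\sigma}\mathbf 1\{y>\theta(u)\}\,du$.

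For any indicator function $\phi$ on $[0,1/\sigma]$ and any $a$ in this interval,

$$\Big(\int\phi-a\Big)^2\le\int2|u-a|\,\big|\phi(u)-\mathbf 1\{u<a\}\big|\,du.\tag{14}$$

Equality holds for the oracle's indicator $\mathbf 1\{\hat p_{\pi(j)}>u\}$. It therefore suffices to compare false alarms and misses at each $u$.

*c) False alarms:* Let $j\in\mathcal A$ and $t=u-a_{\mathcal A}\ge0$. The probability that $p_j+E_j>\theta(u)$ is always at most $e^{-(t-L_1-1)_+^2/2}$. Each small bin therefore costs at most $C_\eta$ in (14).

If $\mathcal A$ is large and $r_{\mathcal A}\ge r_0$, the probability is at most $r_{\mathcal A}+\zeta+o(1)\le(1+3\eta)\beta_{\mathcal A}$. If $\mathcal A$ is large and $r_{\mathcal A}<r_0$, it is at most $r_{\mathcal A}^{1+2\eta}\le\beta_{\mathcal A}+2|\mathcal A|^{-1-\eta}$. Beyond $1+3\eta$ times the oracle's cost, a large bin thus costs at most

$$\int_0^\infty2t\min\big\{2|\mathcal A|^{-\eta},\ |\mathcal A|e^{-(t-L_1-1)_+^2/2}\big\}\,dt\le C_\eta.$$

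For the last inequality, bound the minimum by the weighted geometric mean in which $|\mathcal A|$ cancels.

*d) Misses:* Let $j\in\mathcal A'$ and $t=a_{\mathcal A'}-u>0$. If $\beta_{\mathcal A'}\le\eta$, the miss probability is trivially at most $(1+3\eta)(1-\beta_{\mathcal A'})$. Suppose $\beta_{\mathcal A'}>\eta$. If $\theta(u)=u-L_1$, the miss probability is at most $\varphi(t)$. Otherwise $\theta(u)=\theta_{\mathcal A}$ for some bin, and $\delta=a_{\mathcal A'}-a_{\mathcal A}\ge t$. There are three cases.

- Suppose $r_{\mathcal A}<r_0$. Apply Lemma 5 to an index of $\mathcal A'$ with acceptance probability above $\eta$. It gives $2L_1<\sqrt{2\log(1/r_{\mathcal A})}\le(1+\eta)(\delta+1)$. Hence $\delta\ge L_1$ and $\theta_{\mathcal A}-a_{\mathcal A'}\le2-\eta\delta/(1+\eta)\le-\eta\delta/2$. The miss probability is at most $\varphi(t)$.
- Suppose $r_{\mathcal A}\ge r_0$ and $\delta>4L_1$. Then $\theta_{\mathcal A}-a_{\mathcal A'}\le2L_1-\delta\le-\delta/2$, and the miss probability is again at most $\varphi(t)$.
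- Suppose $r_{\mathcal A}\ge r_0$ and $\delta\le4L_1$, so that $t\le4L_1$. If $\mathcal A'$ is small, this case costs at most $C_\eta$ for the whole bin. If it is large, the miss probability is at most $1-G_\delta(\beta_{\mathcal A})+o(1)\le1-\beta_{\mathcal A'}+3\xi$, by (13).

The excess $\varphi$ costs symbol $j$ at most $\int_0^{p_j}2t\varphi(t)\,dt\le\eta\min\{p_j,1\}$.

*e) Conclusion:* Put $\mathsf S=\sum_j\min\{p_j,1\}\le\min\{s,1/\sigma\}$. Measured against $p^\circ$, the risk of $f$ is at most $1+3\eta$ times the oracle's, plus $\eta\mathsf S+C_\eta\sigma^{-1/2}$. Also $\|p-p^\circ\|_2^2\le\eta^2\mathsf S$.

Apply $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$ twice to replace $p^\circ$ by $p$. Multiplying by $\sigma^2$ and using (5) proves the theorem. □

## V. Conclusion and Open Problems

The optimality of hashing found in [1] for two classes of distributions extends, up to the stated additive terms, to every individual distribution. When $2^b\succeq e^\varepsilon$, knowing the multiset of probabilities and using full interaction together save at most a constant factor in clients. For squared error and sequential protocols, that factor tends to one at high privacy.

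We have not optimized $C_0$, and the proof of Theorem 3 gives a very small $\varepsilon_0$. It remains open to find the best factor for fixed $\varepsilon$ and to extend Theorem 3 to full interaction. We also do not know the optimal additive term in (2). Finally, Proposition 1(ii) concerns an oracle with unlimited communication. For $2^b\ll e^\varepsilon$, one can ask whether an interactive scheme competes, with constant overhead, against an oracle that is itself limited to $b$ bits.
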